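# The cost of certifying uncertain contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot that learns under an unobserved, discrete context must either infer the context from a measurement or identify it in an experiment. Baumann and Schön skip the experiment once a frequentist, kernel-based bound certifies one context. We determine how many experiments the best possible bound needs before this happens. We consider uniform measurements on the sphere in $\mathbb R^s$ and a candidate context that is wrong with probability $\varepsilon$. The safety threshold determines an integer $d$. For the Gaussian kernel, the optimal number of experiments has order $s^{d-1}$ if $\varepsilon\ll s^{-d/2}$, and order $s^d(1+\varepsilon s)$ if $\varepsilon\gg(\ln s/s)^{d/2}$. For $d\ge3$, we also find the exact exponent throughout the transition. By comparison, bounds built on the power function need at least order $s^d$ experiments, and their log-determinant versions need $s^{2d}$. The gain over the power function comes from the nonnegativity of probabilities, and we determine its order for a general class of dot-product kernels.

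## I. Introduction

Consider a robot that lifts objects of different weights and sees each object through a camera. The weight is a discrete *context*, and a policy that is safe for one weight may be unsafe for another. Baumann and Schön [1] give the robot two ways to find the context. If a lower confidence bound on the probability of some context exceeds a threshold $p_{\rm safe}$, the robot accepts that context. Otherwise, it runs an identification experiment and adds the outcome to its training data.

The benefit of this scheme depends on how soon the classifier takes over. In the experiments of [1], many intervals remain wide after 10,000 training images. This could be a weakness of the particular bound, or it could be unavoidable under the assumption that the probabilities lie in a ball of a reproducing kernel Hilbert space (RKHS).

We separate these two causes as the dimension $s$ of the measurement grows. We study an instance in which prediction is trivial, so the entire cost is that of certification: measurements are uniform on the sphere, and one context has probability $1-\varepsilon$ everywhere. The kernel, the norm bound, $p_{\rm safe}$, and the limit of $\varepsilon$ determine a *critical degree* $d$. For the Gaussian kernel and $d\ge4$, the answer is as follows.

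| Error rate | Optimal number of experiments |
|---|---|
| $\varepsilon\ll s^{-d/2}$ | $\Theta(s^{d-1})$ |
| $\varepsilon=O((\ln s/s)^{d/2})$ | $s^{d-1+\min\{\gamma,1\}+o(1)}$, with $\gamma$ an explicit multiple of $s\varepsilon^{2/d}/\ln s$ |
| $(\ln s/s)^{d/2}\ll\varepsilon\le1/s$ | $\Theta(s^d)$ |
| $\varepsilon\ge1/s$ | $\Theta(\varepsilon s^{d+1})$ |

In the first row, there are fewer experiments than there are coefficients in a polynomial of degree $d$. The intuition is that a smooth nonnegative function has zero gradient wherever it vanishes, so one label can act as $s$ constraints.

**Contributions.** We

- prove lower bounds that apply to every valid confidence bound;
- construct a confidence bound that attains them and remains valid under adaptive sampling;
- show that nonnegativity saves a factor of order $s$ for the Gaussian kernel and $s^\nu$ for Matérn kernels with $\nu<1$, and locate the error rate at which this saving disappears;
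- show that bounds of the form used in [1] need at least order $s^{2d}$ experiments, however they are regularized.

## II. Related work

**Frequentist kernel bounds.** The bound of [1] builds on [2], [3]. Like the fixed-design bound of [4], it is a multiple of the power function. Lower bounds for adaptive designs appear in [5], [6] and concern regression without range constraints. The follow-up [7] to [1] uses Lipschitz or margin assumptions in place of the RKHS norm.

**Kernels in high dimension.** In mean square, kernel regression learns degree $d$ from about $s^d$ samples [8]; see [9] for minimax rates. Uniform error is studied in [10], [11], and the hard functions in [10] depend on the design, as some of ours do. The exponent $d+1$ is known from nonadaptive search for the peak of a ridge function [12]. For certification, missing one peak is not enough: we have to show failure at a typical input. To our knowledge, neither the first row of the table nor the transition has appeared before.

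**Nonnegativity.** Sign constraints reduce the number of measurements in sparse recovery [13]. The count of $s$ constraints per double zero is classical in polynomial interpolation [14]. Since nonnegative polynomials are far more plentiful than sums of squares [15], our construction uses tangent lines instead of squaring an interpolant.

**Techniques.** We borrow interpolation by narrow spikes [16], the second-moment method for spiked tensors [17], and the use of isoperimetry to find errors near typical inputs [18]. Confidence sets defined by residual sums and shape constraints go back at least to [19].

## III. Problem setting and background

### A. Background

Measurements lie on the unit sphere $\mathbb S\subset\mathbb R^s$, which carries the uniform probability measure $\sigma$. One may think of normalized images.

**Assumption 1.** The kernel is $k(y,y')=\sum_{j\ge0}w_j\langle y,y'\rangle^j$. The weights $w_j>0$ do not depend on $s$, sum to one, and satisfy $\sup_j w_{j+1}/w_j<\infty$.

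We write $\|\cdot\|$ for the RKHS norm and set
$$\varphi(y)=k(y,\cdot),\qquad \tau_d=\sum_{j\ge d}w_j,\qquad \omega_s=\sum_jw_j\min\{1,j/s\}.$$
Note that $w_1/s\le\omega_s\to0$.

The Gaussian kernel $e^{-\xi|y-y'|^2/2}$ has $w_j=e^{-\xi}\xi^j/j!$ and $\omega_s\asymp1/s$. A Matérn kernel of smoothness $\nu$ is a mixture of these over an inverse-gamma law for $\xi$ with shape $\nu$. This gives $w_j\asymp j^{-1-\nu}$ and, for $\nu\ne1$, $\omega_s\asymp s^{-\min\{\nu,1\}}$.

There are at least two contexts, with conditional probabilities $p_0(y),p_1(y),\dots$. The next assumption is [1, Assumption 5].

**Assumption 2.** Each of $p_0,p_1,\dots$ has squared norm at most a known constant $\Gamma$.

We take identification experiments to be exact.

### B. Problem setting

Let context 0 be the candidate, and put $p=1-p_0$ and $\alpha=1-p_{\rm safe}$. The experiment at $y_i$ reveals the context, and we set $Z_i=1$ if it differs from 0 and $Z_i=0$ otherwise. A *bound* is a measurable, possibly randomized, map from $n$ labeled measurements to a function $U_n$ on $\mathbb S$. It *certifies* $y$ if $U_n(y)<\alpha$. Fix $\delta\in(0,1/2)$.

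**Definition 1.** A bound is *valid* if, for all probabilities satisfying Assumption 2 and all fixed $y_1,\dots,y_n$,
$$\mathbb P\big(p(y)\le U_n(y)\text{ for all }y\in\mathbb S\big)\ge1-\delta .$$

This is the type of guarantee stated in [1, Corollary 1]. We measure cost on the *benchmark* in which $p_0\equiv1-\varepsilon$, $p_1\equiv\varepsilon$, and $y_1,\dots,y_n,Y$ are independent with law $\sigma$.

**Definition 2.** The cost $n^*$ is the smallest $n$ for which some valid bound certifies $Y$ with probability at least $1/2$ on the benchmark.

A loop that skips some experiments only sees fewer labels. If its bound is valid, it therefore certifies context 0 with probability below $1/2$ in each of its first $n^*$ rounds.

We let $s\to\infty$ and $\varepsilon=\varepsilon_s\to\varepsilon_0\in[0,1/2]$. We assume
$$B^2:=\Gamma-(1-\varepsilon_0)^2/w_0>0,$$
which says that the benchmark does not exhaust the norm bound. All statements are for large $s$. Constants $c,C$ and those implied by $\lesssim$ and $\asymp$ do not depend on $s$ or $n$.

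## IV. Preliminaries

### A. The critical degree

Let $\mathcal F_d$ be the set of series $P(t)=\sum_{j\ge d}a_jt^j$ with
$$\sum_j a_j^2/w_j\le B^2,\qquad 0\le\varepsilon_0+P\le1\text{ on }[-1,1].$$
This set is convex. It is compact in the $\ell^1$ norm of the coefficients, since $\sum_{j\ge J}|a_j|\le B\sqrt{\tau_J}$. Define
$$A_d=\varepsilon_0+\max_{P\in\mathcal F_d}P(1)\le\varepsilon_0+B\sqrt{\tau_d}.\tag{1}$$
These levels decrease to $\varepsilon_0$. The next assumption therefore holds for all but countably many $\alpha\in(\varepsilon_0,A_2)$.

**Assumption 3.** There is an integer $d\ge2$ with $A_{d+1}<\alpha<A_d$.

We fix this $d$. By compactness,
$$a_*:=\min\{|a_d|:P\in\mathcal F_d,\ \varepsilon_0+P(1)\ge\alpha\}>0 .$$

If $\varepsilon_0=0$, then $d$ is even, because a nonnegative series cannot start with an odd power. For the Gaussian kernel and even $d$, equality holds in (1) whenever the right side is at most one. Indeed, the Cauchy–Schwarz optimizer is a multiple of $\sum_{j\ge d}(\xi t)^j/j!$, which is nonnegative by Taylor's theorem.

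**Lemma 1.** There is a polynomial $P\in\mathcal F_d$, with $|a_d|$ arbitrarily close to $a_*$, such that
$$\varepsilon_0+P(1)>\alpha,\qquad \sum_j a_j^2/w_j<B^2,\qquad \varepsilon_0+P<1\text{ on }[-1,1].$$
If $\varepsilon_0>0$, we can require $\varepsilon_0+P>0$ on $[-1,1]$. If $\varepsilon_0=0$, we can require $P=t^dQ$ with $Q>0$ on $[-1,1]$.

*Proof.* Mix a minimizer for $a_*$ with a small amount of a maximizer in (1). Multiply by a factor slightly below one. If $\varepsilon_0=0$, add a small positive multiple of $t^d$. All required inequalities are now strict, and they survive truncation at a high degree. ∎

### B. Kernels on the sphere

Let $\Pi_j$ be the projection onto spherical harmonics of degree $j$. Their dimension $D_j$ is nondecreasing in $j$, and $D_j\asymp s^j$ for fixed $j$. Let $G_j$ be the Gegenbauer polynomial with $G_j(1)=1$. We use these standard facts [20, Ch. 2]:

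- $|G_j|\le1$ on $[-1,1]$, and $|\Pi_jf(z)|^2\le D_j\|\Pi_jf\|_{L^2}^2$;
- $\int G_j(\langle z,x\rangle)G_l(\langle z',x\rangle)\,d\sigma(x)=\mathbf 1_{j=l}\,G_j(\langle z,z'\rangle)/D_j$;
- the average of $\Pi_jf$ over the latitude $\{x:\langle x,z\rangle=t\}$ is $\Pi_jf(z)G_j(t)$;
- $(2j+s-2)\,tG_j=(j+s-2)G_{j+1}+jG_{j-1}$.

The recurrence gives $G_j(t)=t^j+O(1/s)$ coefficientwise for fixed $j$. It also shows that $t^j$ is a convex combination of $G_0,\dots,G_j$ whose weight on $G_j$ tends to one. Hence $k(y,y')=\sum_j\mu_jG_j(\langle y,y'\rangle)$ with $\sum_j|\mu_j-w_j|\to0$, and
$$\|f\|^2=\sum_j\frac{D_j\|\Pi_jf\|_{L^2}^2}{\mu_j}\ge\sum_j\frac{(\Pi_jf(z))^2}{\mu_j}.\tag{2}$$
The feature map $x\mapsto(\sqrt{w_j}\,x^{\otimes j})_j$ and Bernoulli's inequality give
$$\Big\|\sum_j\langle M_j,(\cdot)^{\otimes j}\rangle\Big\|^2\le\sum_j\frac{|M_j|^2}{w_j},\tag{3}$$
$$\|\varphi(y)-\varphi(z)\|^2\le2\sum_jw_j\min\{2,\,j(1-\langle y,z\rangle)\}.\tag{4}$$

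Call $p:\mathbb S\to[0,1]$ *admissible* if $p_0=1-p$ and $p_1=p$ satisfy Assumption 2. Splitting off the term $j=0$ in (2) shows that $p$ is admissible for large $s$ if
$$\int p\,d\sigma\to\varepsilon_0,\qquad \limsup\|p-\varepsilon\|<B.\tag{5}$$

Let $T$ be one coordinate of a uniform point. Its density is $\asymp\sqrt s(1-t^2)^{(s-3)/2}$, and $\mathbb ET^{2l}\le(2l-1)!!\,s^{-l}$.

Lévy's inequality [21, Ch. 14] states that a 1-Lipschitz function exceeds its median by $t$ on a set of measure at most $2e^{-st^2/2}$. Thus $\mathbb P(|T|>t)\le4e^{-st^2/2}$. Applied to a distance function, it shows that of two sets at distance at least $r$, one has measure at most $2e^{-sr^2/8}$.

We call points *spread* if their pairwise inner products have modulus at most $b_s=3\sqrt{d\ln s/s}$. By a union bound, up to $s^{2d}+1$ independent uniform points are spread with probability $1-o(1)$.

## V. The cost of certification

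We first prove two kinds of lower bounds. We then construct a matching confidence bound and combine the results. The transition is governed by
$$\gamma_s=\frac{2s}{\ln s}\Big(\frac{\varepsilon}{4a_*}\Big)^{2/d}.$$
For any $\gamma'>0$, this definition gives
$$\varepsilon=(\gamma_s/\gamma')^{d/2}\cdot4a_*(r/2)^d\qquad\text{when }r=\sqrt{2\gamma'\ln s/s}.\tag{6}$$

### A. Hiding a peak between the data

We place a peak at the query and cancel it at every data point. To keep the result nonnegative, we subtract a partial convex combination of affine minorants.

**Lemma 2.** Let $\varepsilon_0=0$ and take $P$ from Lemma 1. Let $P_s$ be polynomials of bounded degree, nonnegative on $[-1,1]$, whose coefficients converge to those of $P$. Let $n\le s^d$, let $y,y_1,\dots,y_n$ be spread, and put $t_i=\langle y_i,y\rangle$.

Partition the indices into $J_0$ and $J_1$. Let $L_i(t)=\ell_i+g_it$ be the constant $P_s(t_i)$ for $i\in J_0$, and the tangent to $P_s$ at $t_i$ for $i\in J_1$. Suppose that $L_i\le\varepsilon+P_s$ on $[-1,1]$ for all $i$, and that
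$$W:=\sum_{i\in J_0}\ell_i^2+\frac1{\omega_s}\sum_{i\in J_1}\big(\ell_i^2+g_i^2(t_i^2+1/s)\big)\le c_1$$
for a sufficiently small constant $c_1$. Then some admissible $p$ has $p(y)>\alpha$ and $|p(y_i)-\varepsilon|\le s^{-2d}$ for all $i$.

*Proof.* Put $m=24d$ and $v_j=w_j\min\{1,j/s\}$. With sums over even $j\ge m$, define
$$V=\sum v_{j+1},\qquad H(t)=\frac1V\sum v_{j+1}t^j .$$
Then $0\le H(t)\le t^m$ and $H(1)=1$. Let
$$u_i(x)=\frac{\langle x,y_i\rangle^m}{1+s^{-2d}}\quad(i\in J_0),\qquad u_i(x)=\frac{H(\langle x,y_i\rangle)}{1+s^{-2d}}\quad(i\in J_1).$$

For $j\ge m/2$, the Gram matrix $K^{(j)}=(\langle y_i,y_l\rangle^j)_{i,l}$ has operator norm at most $1+nb_s^j\le1+s^{-2d}$. Therefore
$$\sum_i\langle x,y_i\rangle^m=\sum_i\langle x^{\otimes m/2},y_i^{\otimes m/2}\rangle^2\le1+s^{-2d}.$$
It follows that $u_i\ge0$, $\sum_iu_i\le1$, and $u_i(y_i)\ge1-s^{-2d}$.

With $t=\langle x,y\rangle$, define
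$$p(x)=\varepsilon+P_s(t)-\sum_iL_i(t)u_i(x).$$
The minorant condition gives $p\ge(\varepsilon+P_s)(1-\sum_iu_i)\ge0$.

Since $P(0)=P'(0)=0$, the $L_i$ are uniformly $o(1)$ on $[-1,1]$. Hence $p\le1$, $p(y)>\alpha$, and $\int p\,d\sigma\to0$. Since $L_i(t_i)=P_s(t_i)$, we also have
$$|p(y_i)-\varepsilon|\le2s^{-2d}\max_l\|L_l\|_\infty\le s^{-2d}.$$

Appendix A shows that the subtracted sum has squared RKHS norm at most $CW$. By (3), $\limsup\|P_s(\langle\cdot,y\rangle)\|<B$. Thus (5) holds if $c_1$ is small. ∎

**Proposition 1.** Let $\varepsilon_0=0$.

(a) We have $n^*\gtrsim s^d\omega_s$.

(b) If $\varepsilon\ge C(\ln s/s)^{d/2}$ for a large enough $C$, then $n^*\gtrsim s^d$.

(c) If $\gamma_s\to\gamma$ and $0<\gamma'<\gamma$, then $n^*\gtrsim(s/\ln s)^d\min\{1,\omega_ss^{\gamma'}\}$.

*Proof.* Condition on the measurements and take $y=Y$. If Lemma 2 applies, the label distributions under $p$ and under the benchmark differ by at most $ns^{-2d}=o(1)$ in total variation. Under $p$, a valid bound certifies $y$ with probability at most $\delta$. On the benchmark, the probability of certification is thus at most
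$$\delta+o(1)+\mathbb E[W\mathbf 1_{\rm spread}]/c_1.$$
It suffices to choose minorants that make the last term small when $n$ is at most a small multiple of the claimed bound.

(b) Take $P_s=P$ and $J_1=\emptyset$. Then $L_i=P(t_i)\lesssim b_s^d$, so $L_i\le\varepsilon$. Moreover, $\mathbb EW\lesssim n\mathbb ET^{2d}\lesssim ns^{-d}$.

For (a) and (c), write $P=t^dQ$. Let $\mathsf T_j$ denote the Chebyshev polynomials, and put
$$R_r(t)=4(r/2)^d\,\mathsf T_{d/2}(t/r)^2,\qquad R_0(t)=t^d.$$
The polynomial $R_r$ is monic and nonnegative, has all its roots in $[-r,r]$, and is at most $4(r/2)^d$ on that interval. Take $P_s=R_rQ$ and $J_0=\{i:|t_i|\le r\}$.

In (a), let $r=0$. In (c), let $r$ be as in (6) and choose $Q(0)$ close enough to $a_*$. In both cases, $P_s\le\varepsilon$ on $[-r,r]$, so the constant $L_i$ are minorants of $\varepsilon+P_s$.

Now consider a tangent at $t_i>r$; the case $t_i<-r$ is symmetric. The roots of $R_r$ and $R_r'$ lie in $[-r,r]$. Taking logarithmic derivatives gives
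$$0<R_r\le2tR_r'\le4t^2R_r''\qquad\text{for }t>r.$$
Since $Q>0$, the product $P_s$ is increasing and convex on $[r,r_0]$ for a constant $r_0>0$. We check three ranges:

- On $[r,r_0]$, convexity gives $L_i\le P_s$.
- For $t\le r$, we have $L_i(t)\le L_i(r)\le P_s(r)\le\varepsilon$.
- On $[r_0,1]$, $P_s$ is bounded away from zero, while $L_i=o(1)$.

In (a), $|\ell_i|\lesssim|t_i|^d$ and $|g_i|\lesssim|t_i|^{d-1}$, so $\mathbb EW\lesssim n/(s^d\omega_s)$. In (c), spread points have $|\ell_i|\lesssim b_s^d$ and $|g_i|\lesssim b_s^{d-1}$, and $\mathbb E|J_1|\le4ns^{-\gamma'}$. Hence
$$\mathbb E[W\mathbf 1_{\rm spread}]\lesssim nb_s^{2d}\big(1+s^{-\gamma'}/\omega_s\big).\qquad∎$$

### B. Hiding a peak in the noise

For larger $\varepsilon$, label noise can conceal a peak. A valid bound must avoid a whole cap around that peak, and this forces it to avoid almost the entire sphere.

**Proposition 2.** If $\varepsilon\ge C/s$ for a large enough $C$, then $n^*\gtrsim\varepsilon s^{d+1}$.

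*Proof.* Take $P=\sum_j a_jt^j$ from Lemma 1. For $z\in\mathbb S$, put
$$p_z=\varepsilon+\sum_ja_jG_j(\langle z,\cdot\rangle)=\varepsilon+P(\langle z,\cdot\rangle)+O(1/s).$$
Then $0\le p_z\le1$, and $p_z$ is admissible by (2) and (5). There is a constant $r_0>0$ such that $p_z>\alpha$ within distance $r_0$ of $z$.

Let $\mathbb P_z$ be the law of the data under $p_z$ with uniform measurements. Let $\Lambda_z$ be its density with respect to the benchmark law $\mathbb P$. Since $G_j(t)\le t^2+O(1/s)$ for fixed $j\ge2$,
$$\mathbb E\Lambda_z\Lambda_{z'}=\Big(1+\sum_j\frac{a_j^2G_j(\langle z,z'\rangle)}{\varepsilon(1-\varepsilon)D_j}\Big)^n\le e^{\chi(1+s\langle z,z'\rangle^2)},\qquad\chi=\frac{C'n}{\varepsilon s^{d+1}}.$$
By the moment bounds on $T$, the density of $\bar{\mathbb P}=\int\mathbb P_z\,d\sigma(z)$ has second moment at most $e^\chi(1-2\chi)^{-1/2}$. Thus $\mathrm{TV}(\bar{\mathbb P},\mathbb P)=O(\sqrt\chi)$ for small $\chi$.

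Let $S$ be the certified set, let $g=r_0^2/8$, and let $E$ be the event $\sigma(S)>2e^{-gs}$. Under $\mathbb P_z$, validity gives $\operatorname{dist}(z,S)\ge r_0$ with probability at least $1-\delta$. On $E$, the set of such $z$ has measure at most $2e^{-gs}$, by Lévy's inequality. Cauchy–Schwarz with respect to $\mathbb P\otimes\sigma$ now yields
$$\bar{\mathbb P}(E)\le\delta+\big(e^{\chi(1+s)}\cdot2e^{-gs}\big)^{1/2}.$$
For small $\chi$, we conclude that $\mathbb P(Y\in S)\le\delta+O(\sqrt\chi)+o(1)<1/2$. ∎

### C. A bound that uses nonnegativity

Let $\mathcal P=\{p:0\le p\le1,\ \|1-p\|^2\le\Gamma\}$. Its members satisfy $\|p\|\lesssim1$.

Fix a small constant $\rho$ and a $\rho$-net $\mathcal N\subset\mathbb S$ with at most $(3/\rho)^s$ points. A *slab* is a set $\{x:\langle x,z\rangle\in I\}$, where $z\in\mathcal N$ and $I\subset[-1,1]$ is a closed interval with endpoints in $s^{-1}\mathbb Z$. There are $M=e^{O(s)}$ slabs, including $\mathbb S$ itself.

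We use the test function $\psi\equiv1/2$ with weight $\pi_\psi=1/2$. For every slab $S$ and $j\ge1$, we add the tests $\psi=\pm2^{-j}\mathbf 1_S$, each with weight $2^{-j}/(4M)$. Let $\mathcal P_n$ consist of those $p\in\mathcal P$ that satisfy
$$\sum_{i\le n}\psi(y_i)\big(p(y_i)-Z_i\big)\le\sum_{i\le n}\psi(y_i)^2p(y_i)+\ln\frac1{\delta\pi_\psi}\tag{7}$$
for every test. Define $U_n(y)=\sup_{p\in\mathcal P_n}p(y)$, with $\sup\emptyset=0$.

**Lemma 3.** This bound is valid. Its guarantee holds simultaneously for all $n$, even if each $y_i$ depends on earlier data.

*Proof.* For the true $p$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ shows that
$$\exp\sum_{i\le n}\big[\psi(y_i)(p(y_i)-Z_i)-\psi(y_i)^2p(y_i)\big]$$
is a supermartingale. By Ville's inequality, it ever exceeds $1/(\delta\pi_\psi)$ with probability at most $\delta\pi_\psi$. The weights sum to one. ∎

We next show that $d+1$ slabs near the equator control the value at the pole. Fix $z\in\mathcal N$, a constant $\kappa\in(0,1)$, and a scale $r=r_s$ with $s^{-1/2}\le r\lesssim\sqrt{\ln s/s}$. For $l=0,\dots,d$, put $x_l=\cos(l\pi/d)$. Let $S_l$ be the largest slab with axis $z$ whose interval lies in $[r(x_l-\kappa),r(x_l+\kappa)]$. The density of $T$ gives
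$$q:=\min_l\sigma(S_l)\gtrsim e^{-(1+\kappa)^2sr^2/2}.\tag{8}$$
Write
$$\bar p(S)=\frac1{\sigma(S)}\int_Sp\,d\sigma,\qquad \hat p(S)=\frac1{n\sigma(S)}\sum_{y_i\in S}p(y_i),$$
$$\Delta(p)=\max_l\bar p(S_l)-\min_l\bar p(S_l).$$

**Lemma 4.** Let $0<\theta<1$, let $\kappa$ be small enough in terms of $\theta$ and $d$, and suppose $sq\to\infty$. There is a constant $\zeta>0$ such that every $p\in\mathcal P$ with
$$|\bar p(\mathbb S)-\varepsilon_0|\le\zeta,\qquad\Delta(p)\le4\theta a_*(r/2)^d$$
satisfies $p(z)\le\alpha-\zeta$.

*Proof.* Otherwise, along a sequence $s\to\infty$, there are $p$ and $z$ satisfying the bound on $\Delta(p)$ with $\bar p(\mathbb S)\to\varepsilon_0$ and $\liminf p(z)\ge\alpha$. Put $a_j=\Pi_jp(z)$ and
$$\Phi(x)=\sum_{j\le d}a_jG_j(rx)-\tfrac12\big(\max_l\bar p(S_l)+\min_l\bar p(S_l)\big).$$
By (2) and Cauchy–Schwarz, harmonics of degree above $d$ contribute at most $C(D_{d+1}q)^{-1/2}=o(r^d)$ to each $\bar p(S_l)$. Hence $|\Phi|\le\Delta(p)/2+o(r^d)$ at some point within $\kappa$ of each $x_l$.

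The quantity $\|\Phi\|_*=\max_l|\Phi(x_l)|$ is a norm on polynomials of degree at most $d$. So $|\Phi'|\le C_d\|\Phi\|_*$ on $[-2,2]$, and
$$(1-C_d\kappa)\|\Phi\|_*\le\Delta(p)/2+o(r^d).$$
All coefficients of $\Phi$ are $O(\|\Phi\|_*)$. The coefficient of $x^d$ has modulus at most $2^{d-1}\|\Phi\|_*$: its Lagrange weights alternate in sign, so $\mathsf T_d$ is extremal. For $j\ge1$, the coefficient of $x^j$ equals $(a_j+O(1/s))r^j$. Consequently,
$$a_1,\dots,a_{d-1}\to0,\qquad\limsup|a_d|\le\frac{\theta a_*}{1-C_d\kappa}<a_*.$$

By (2), we have $(1-a_0)^2/\mu_0+\sum_{j\ge1}a_j^2/\mu_j\le\Gamma$. Since $\mu\to w$ in $\ell^1$, a subsequence of the coefficient sequences converges in $\ell^1$. The latitude averages $\sum_ja_jG_j(t)$ lie in $[0,1]$ and equal $p(z)$ at $t=1$. Their limit is therefore $\varepsilon_0+P$ with $P\in\mathcal F_d$ and $\varepsilon_0+P(1)\ge\alpha$. The coefficient of $t^d$ in $P$ has modulus below $a_*$, a contradiction. ∎

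It remains to bound $\Delta(p)$ from the data. We write $O_E(a)$ for a nonnegative random variable that does not depend on $p$ and has expectation $\lesssim a$.

**Lemma 5.** Let $n$ be at most polynomial in $s$, and fix a slab $S$ of positive measure. On the benchmark, all $p\in\mathcal P_n$ satisfy
$$\hat p(\mathbb S)\le O_E(\varepsilon+1/n),\tag{9}$$
$$|\hat p(S)-\varepsilon|\le O_E\Big(\sqrt{\frac{\varepsilon s}{n\sigma(S)}}+\frac{s}{n\sigma(S)}\Big),\tag{10}$$
$$|\hat p(S)-\bar p(S)|\le O_E\big((n\sigma(S))^{-1/2}\big),\tag{11}$$
$$\Delta(p)\le\max_l\hat p(S_l)+O_E\Big(\sqrt{\frac{sr^2\omega_s}{nq}}\Big).\tag{12}$$

*Proof.* The test $\psi\equiv1/2$ gives $\sum_ip(y_i)\le2\sum_iZ_i+4\ln(2/\delta)$, which implies (9).

For (10), put $X=\sum_{y_i\in S}p(y_i)$ and $N=\sum_{y_i\in S}Z_i$. The count $N$ has mean $\bar N=n\varepsilon\sigma(S)$ and variance at most $\bar N$. With $\lambda=2^{-j}$, (7) gives $|X-N|\le\lambda X+C(s+j)/\lambda$, and hence
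$$|X-N|\le2\lambda N+2C(s+j)/\lambda.$$
Choose $\lambda\asymp\sqrt{s/(s+\bar N)}$, so that $j=O(\ln s)$. Then $|X-\bar N|\le O_E(\sqrt{s\bar N}+s)$, which is (10).

The mean of $n$ independent copies of a Hilbert-space vector $\Xi$ has mean squared error at most $\mathbb E\|\Xi\|^2/n$. Taking $\Xi=\mathbf 1_S(y_1)\varphi(y_1)/\sigma(S)$ and pairing with $p$ proves (11).

For (12), fix $l$ and $l'$. Write $y_i=t_iz+\sqrt{1-t_i^2}\,e_i$ with $e_i\perp z$. Draw $t_i'$ independently from the law of $T$ conditioned on the interval of $S_{l'}$, and put
$$y_i'=t_i'z+\sqrt{1-t_i'^2}\,e_i,\qquad \Xi_i=\frac{\mathbf 1_{S_l}(y_i)}{\sigma(S_l)}\big(\varphi(y_i)-\varphi(y_i')\big).$$
Given $y_i\in S_l$, the point $y_i'$ is uniform on $S_{l'}$. Thus $\langle p,\mathbb E\Xi_1\rangle=\bar p(S_l)-\bar p(S_{l'})$. No label is observed at $y_i'$, but $p(y_i')\ge0$, so
$$\Big\langle p,\frac1n\sum_i\Xi_i\Big\rangle\le\hat p(S_l).$$
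For $y_i\in S_l$, we have $1-\langle y_i,y_i'\rangle\lesssim r^2$. By (4) and $sr^2\ge1$, this gives $\mathbb E\|\Xi_1\|^2\lesssim sr^2\omega_s/q$. Apply the mean squared error bound to each of the $(d+1)^2$ pairs $(l,l')$. ∎

**Proposition 3.**

(a) If $\varepsilon\le cs^{-d/2}$ for a small enough $c$, then $n^*\lesssim s^d\omega_s$.

(b) In all cases, $n^*\lesssim s^d(1+\varepsilon s)$.

(c) If $d\ge4$ and $\gamma_s\to\gamma<\gamma''<1$, then $n^*\le\lceil s^{d+\gamma''}\omega_s\rceil$.

*Proof.* In each case, we first fix $r,\theta,\kappa$ and obtain $\zeta$ from Lemma 4, whose proof does not involve the net. By (4), we can choose $\rho$ so that members of $\mathcal P$ vary by at most $\zeta/2$ over distance $\rho$. Condition on $Y$ and let $z$ be its nearest net point. If every $p\in\mathcal P_n$ satisfies the two conditions of Lemma 4, then $U_n(Y)\le\alpha-\zeta/2$. We verify these conditions using Markov's inequality.

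(a) Take $r=s^{-1/2}$ and $\theta=1/2$, so that $q\gtrsim1$. Since $\hat p(S_l)\le\hat p(\mathbb S)/q$, (9) and (12) give
$$\Delta(p)\le O_E\big(\varepsilon+1/n+\sqrt{\omega_s/n}\big).$$
Let $n=\lceil Cs^d\omega_s\rceil$, and note that $s^d\omega_s\gtrsim s^{d-1}\ge s^{d/2}$. For small $c$ and large $C$, the expectation is an arbitrarily small multiple of $s^{-d/2}$. The condition on the mean follows from (9) and (11).

(b) Use the same $r$ and $\theta$. By (10) and (11), both $\Delta(p)$ and $|\bar p(\mathbb S)-\varepsilon|$ are at most
$$O_E\big(\sqrt{\varepsilon s/n}+s/n+n^{-1/2}\big).$$
For $n=\lceil Cs^d(1+\varepsilon s)\rceil$ with large $C$, the expectation is again an arbitrarily small multiple of $s^{-d/2}$.

(c) Choose $\gamma'\in(\gamma,\gamma'')$, take $r$ from (6), and let $(\gamma/\gamma')^{d/2}<\theta<1$. For small $\kappa$, (8) gives $q\ge s^{-\gamma''}$, so $sq\to\infty$. With the stated $n$, we have $nq\ge s^d\omega_s\gtrsim s^{d-1}$. Since $d\ge4$,
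$$\frac{s}{nq}\lesssim s^{-d/2}=o(r^d),\qquad\sqrt{\frac{sr^2\omega_s}{nq}}\lesssim s^{-d/2}\sqrt{\ln s}=o(r^d).$$
Now (10) and (12) give $\Delta(p)\le\varepsilon+o(r^d)$ with probability tending to one. By (6), this is below the threshold in Lemma 4. The condition on the mean follows from (10) and (11). ∎

**Remark 1.** The proof of (a) uses the true labels only through $\mathbb EZ_i\le cs^{-d/2}$. It therefore applies to every true $p$ with such a mean, whether constant or not.

### D. The optimal number of experiments

**Theorem 1.** Under Assumptions 1–3, there are constants $c,C>0$ such that the following hold as $s\to\infty$.

(i) If $\varepsilon\le cs^{-d/2}$, then $n^*\asymp s^d\omega_s$.

(ii) If $\varepsilon\ge C\min\{1/s,(\ln s/s)^{d/2}\}$, then $n^*\asymp s^d(1+\varepsilon s)$.

(iii) If $d\ge3$, then for every sequence $\varepsilon\to\varepsilon_0$,
$$n^*=s^{d+o(1)}\,(1+\varepsilon s)\,\min\Big\{1,\ \omega_s\exp\Big(2s\Big(\frac{\varepsilon}{4a_*}\Big)^{2/d}\Big)\Big\}.$$

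*Proof.* Part (i) combines Propositions 1(a) and 3(a). In (ii), the upper bound is Proposition 3(b). The lower bound is Proposition 2 when $\varepsilon\ge C/s$, and Proposition 1(b) otherwise.

In (iii), the exponential equals $s^{\gamma_s}$. Passing to subsequences, we may assume $\gamma_s\to\gamma\in[0,\infty]$. If $\gamma=\infty$, part (ii) applies. Otherwise $\varepsilon_0=0$, so $d\ge4$ and $\varepsilon s\to0$.

The lower bound then follows from Proposition 1(a) if $\gamma=0$, and from Proposition 1(c) with $\gamma'\uparrow\gamma$ if $\gamma>0$. For $\gamma<1$, the upper bound follows from Propositions 3(b) and 3(c) with $\gamma''\downarrow\gamma$. For $\gamma\ge1$, Proposition 3(b) suffices because $\omega_s\gtrsim1/s$. ∎

## VI. Comparison

Let $K$ be the kernel matrix and $K_y=(k(y,y_i))_i$. For $\lambda>0$, the power function is
$$\varrho(y)=\sqrt{1-K_y^{\mathsf T}(K+\lambda I)^{-1}K_y},$$
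where our $\lambda$ is written $n\lambda$ in [1]. For a constant $b>0$, the half-width in [1, Corollary 1] without its identification terms is at least
$$h(y)=\varrho(y)\Big(\sqrt\Gamma+b\sqrt{\lambda^{-1}\ln\det\big(I+K/\max\{1,\lambda\}\big)}\Big).$$
Asymptotically, an interval centered at the true value certifies only if its half-width is at most $\alpha-\varepsilon_0$.

**Proposition 4.** On the benchmark, the following hold with probability tending to one, simultaneously for all $\lambda>0$.

(a) If $n=o(s^d)$, then $\sqrt\Gamma\varrho(Y)>\alpha-\varepsilon_0$.

(b) If $n=o(s^{2d})$, then $h(Y)>\alpha-\varepsilon_0$.

The proof is in Appendix B. Part (a) shows that refining the noise term alone cannot reach the rate in Theorem 1(i).

As an example, take $k(y,y')=e^{-|y-y'|^2/4}$, $\varepsilon_0=0$, and the value $\Gamma=2$ used in [1]. Then
$$A_2\approx0.178,\qquad A_3=A_4\approx0.0248,\qquad A_5=A_6\approx0.00223 .$$
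For $p_{\rm safe}=0.9$, we have $d=2$. The cost is of order $s$ for $\varepsilon\le c/s$, and jumps to order $s^2$ by $\varepsilon=C/s$.

For $p_{\rm safe}=0.99$, we have $d=4$. The cost is of order $s^3$ at $\varepsilon=0$, $s^4$ at $\varepsilon=s^{-3/2}$, and $s^{9/2}$ at $\varepsilon=s^{-1/2}$. The log-determinant bound needs at least order $s^8$ in all three cases.

## VII. Conclusions

We have determined how many identification experiments must precede certification under the RKHS assumption of [1]. The bound of [1] can be improved from at least $s^{2d}$ experiments to at most order $s^{d+1}$. For the Gaussian kernel and nearly unambiguous contexts, it can be improved to order $s^{d-1}$, and no further. Since $d\to\infty$ as $\alpha\downarrow\varepsilon_0$, no fixed power of the dimension suffices for all safety thresholds.

The results are asymptotic in $s$, with the kernel, $\Gamma$, and $p_{\rm safe}$ fixed. They exclude the boundary levels $\alpha=A_d$, the range $\alpha>A_2$, and, for $d=2$, the window $c/s<\varepsilon<C/s$. Our bound is valid for all designs, but we have analyzed its cost only for uniform measurements. It also involves exponentially many constraints, and whether an efficiently computable bound attains the same rates remains open.

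## Appendix

### A. The norm estimate in Lemma 2

We may drop the factor $(1+s^{-2d})^{-1}$. By (3) and $\|K^{(m)}\|_{\rm op}\le2$, the sum over $J_0$ has squared norm at most $2w_m^{-1}\sum_{i\in J_0}\ell_i^2$.

For $J_1$, put $h_j=v_{j+1}/V$ for even $j\ge m$. The sum over $J_1$ has the tensor coefficients
$$M_j=h_j\sum_{i\in J_1}\ell_iy_i^{\otimes j},\qquad M_{j+1}=h_j\sum_{i\in J_1}g_i\operatorname{Sym}(y\otimes y_i^{\otimes j}).$$
Averaging over the $j+1$ positions of $y$ gives
$$\big\langle\operatorname{Sym}(y\otimes y_i^{\otimes j}),\operatorname{Sym}(y\otimes y_l^{\otimes j})\big\rangle=\frac{K^{(j)}_{il}+j\,t_it_lK^{(j-1)}_{il}}{j+1}.$$
Both Gram matrices have operator norm at most 2. Therefore
$$|M_j|^2\le2h_j^2\sum_{i\in J_1}\ell_i^2,\qquad|M_{j+1}|^2\le2h_j^2\sum_{i\in J_1}g_i^2\Big(\frac1{j+1}+t_i^2\Big).$$
We have $w_j\gtrsim w_{j+1}\ge v_{j+1}$ and $(j+1)w_{j+1}\ge sv_{j+1}$. By (3), the squared norm is at most a constant times
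$$\sum_j\frac{h_j^2}{v_{j+1}}\sum_{i\in J_1}\big(\ell_i^2+g_i^2(t_i^2+1/s)\big),\qquad\text{where }\sum_j\frac{h_j^2}{v_{j+1}}=\frac1V .$$

It remains to show $V\gtrsim\omega_s=\sum_jv_j$. Assumption 1 gives $v_{j+1}\lesssim v_j$ for $j\ge1$, so $\sum_{j>m}v_j\lesssim V$. Also, $\sum_{j\le m}v_j\le m/s\lesssim v_{m+1}\le V$. ∎

### B. Proof of Proposition 4

We may assume that $1\le n\le s^{2d}$ and that the points are spread. With $m=24d$, we have $K^{(m)}\succeq I/2$. For $e\le2d$, the part of $K$ of degree at least $e$ is therefore $\succeq c_0I$, where $c_0=w_m/2$.

We use the identity
$$\varrho(Y)^2=\min_{a\in\mathbb R^n}\Big\|\varphi(Y)-\sum_ia_i\varphi(y_i)\Big\|^2+\lambda|a|^2 .$$
Dropping the tensor features of degree below $e$ can only reduce this minimum. Hence
$$\varrho(Y)^2\ge\tau_e-\frac{\sum_i\langle Y,y_i\rangle^{2e}}{c_0+\lambda},\tag{13}$$
and the numerator has expectation $O(ns^{-e})$. Since $\alpha-\varepsilon_0<\sqrt{\Gamma\tau_d}$ by (1), taking $e=d$ proves (a).

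For (b), put $\lambda_0=n^{3/4}s^{-d/2}$. Then $ns^{-d}=o(\lambda_0)$ and $\lambda_0=o(\sqrt n)$. For $\lambda\ge\lambda_0$, the claim follows from (13) with $e=d$. For $\lambda<\lambda_0$, (13) with $e=2d$ gives $\varrho(Y)^2\ge\tau_{2d}/2$ with probability tending to one, while
$$\frac{\ln\det(I+K/\max\{1,\lambda\})}{\lambda}\ge\frac{c_0n}{\lambda_0(\lambda_0+2)}\to\infty .\qquad∎$$
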